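\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\supp}{\operatorname{supp}}

\title{Sharp Asymptotic Constants for Gelfand Widths of $\ell_p$ Balls\\ and the Optimality of Compressed Newton Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of sparse recovery depends on two choices: the measurement matrix and the decoder.
On $\ell_p$ balls, the best accuracy over both choices has been known up to constant factors since the work of Kashin, Gluskin and Garnaev.
In this paper, we determine the constant.
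Let $1<p<2$ be fixed, let $1/p+1/p'=1$, and let $\xi$ be a standard normal variable.
If $n^{2/p'}\ll m\ll n$, then the smallest worst-case Euclidean error on the unit ball of $\ell_p^n$ with $m$ real linear measurements is asymptotic to $(\E|\xi|^{p'})^{1/p'}n^{1/p'}/\sqrt m$, and so is the Gelfand width of this ball.
A Gaussian matrix followed by $\lceil\log m\rceil$ iterations of compressed Newton thresholding attains this error.
For $p=1$ and $m\ll n\le m^{1+o(1)}$, we prove that the Gelfand width is asymptotic to $\sqrt{2\log(n/m)/m}$.
The lower bounds hold for every matrix, with no restricted isometry or incoherence assumption.
They come from an adaptive construction of a hard signal, guided by Newton steps in the row space of the matrix.
\end{abstract}

\section{Introduction}

Many tasks in signal processing and statistics require an unknown vector $x\in\R^n$ to be reconstructed from $m\ll n$ measurements $y=Ax$ \cite{Donoho,FR}.
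When $x$ is close to a sparse vector, a standard model is
\begin{equation}\label{prob}
\min_{z\in\R^n}\left\{\|y-Az\|_2^2:\ \|z\|_0\le k\right\}.
\end{equation}
Methods for this task include convex optimization \cite{CT}, greedy pursuit \cite{NT} and thresholding \cite{BD,Foucart}.
Meng and Zhao \cite{MZ} recently combined hard thresholding with a compressed Newton direction, which inverts the Hessian only on the coordinates where the gradient is largest.
This gives the algorithms CNHT and CNHTP; a variant with a sparse direction is studied in \cite{SMZ}.
The error bounds in \cite{MZ} require a restricted isometry constant of size $O((k/n)^{1/4})$, and they multiply the tail term $\|A(x-\Hc_k(x))\|_2$ by a factor of order $\sqrt{n/k}$.
This leads to two questions.
What is the true error of these algorithms on compressible vectors?
How much could be gained by another decoder, or by a better matrix?

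Compressible vectors are commonly modeled by the ball $B_p=\{x\in\R^n:\|x\|_p\le1\}$ with $p<2$.
The second question then concerns the quantities
\[
E_p(m,n)=\inf_{A,\Delta}\ \sup_{x\in B_p}\|x-\Delta(Ax)\|_2,
\qquad
G_p(m,n)=\inf_A\ \max_{h\in B_p\cap\ker A}\|h\|_2,
\]
where $A$ ranges over $\R^{m\times n}$ and $\Delta$ over all maps $\R^m\to\R^n$.
The number $G_p$ is the Gelfand width of $B_p$ in $\ell_2^n$.
It equals the Kolmogorov width of the Euclidean ball in $\ell_{p'}^n$, and it satisfies $G_p\le E_p\le2G_p$ \cite{CDD,FR}.
Kashin \cite{Kashin}, Gluskin \cite{Gluskin}, and Garnaev and Gluskin \cite{GG} proved that, for $m<n$,
\begin{equation}\label{order}
G_p(m,n)\asymp\min\Big\{1,\frac{n^{1/p'}}{\sqrt m}\Big\}\quad(1<p<2),
\qquad
G_1(m,n)\asymp\min\Big\{1,\sqrt{\frac{\log(en/m)}{m}}\Big\},
\end{equation}
with implied constants depending on $p$.
The case $p<1$ is treated in \cite{FPRU}.
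These estimates are the reason why compressed sensing is called optimal up to a constant.

Much finer information is available for random matrices.
Gordon's inequality \cite{Gordon88} gives upper bounds in \eqref{order} with explicit constants.
Explicit bounds on Gaussian restricted isometry constants are given in \cite{BT,LXG}, and the asymptotic risk of $\ell_1$ decoding on $\ell_p$ balls with Gaussian matrices is computed in \cite{DJMM}.
Such results leave open whether a carefully designed matrix has a smaller constant.
We are not aware of an earlier lower bound in \eqref{order} with the sharp constant, for any $p\in[1,2)$.

In this paper, we show that no design improves on a Gaussian matrix in the following ranges.
For fixed $1<p<2$, Theorem \ref{thm-p} states that
\begin{equation}\label{main-p}
G_p(m,n)\sim E_p(m,n)\sim\mu_p\,\frac{n^{1/p'}}{\sqrt m},\qquad
\mu_p:=(\E|\xi|^{p'})^{1/p'},\qquad\text{if } n^{2/p'}\ll m\ll n .
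\end{equation}
For example, $\mu_{4/3}=3^{1/4}$.
By \eqref{order}, this covers the whole range in which the error tends to zero and $m/n\to0$.
Both CNHT and CNHTP attain \eqref{main-p} with a Gaussian matrix.
For $p=1$, Theorem \ref{thm-1} states that
\begin{equation}\label{main-1}
G_1(m,n)\sim\sqrt{\frac{2\log(n/m)}{m}}\qquad\text{if } m\ll n\le m^{1+o(1)} .
\end{equation}
In the same range, and for sparsity levels such as $m/\log m$, it also shows that \eqref{main-1} is the best possible coefficient of the $\ell_1$ tail in the usual error bound for thresholding methods.
CNHT and CNHTP attain that coefficient as well.
The main new ingredient is Lemma \ref{key}, which gives all the lower bounds.

The paper is arranged as follows.
Section \ref{alg} recalls the two decoders and describes the construction of a hard signal.
Section \ref{theo} contains the analysis and the main theorems.
Section \ref{summary} lists what remains open.

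\textbf{Notation:}
The operator $\Hc_k$ keeps $k$ entries of largest magnitude and sets the others to zero, with ties broken by a fixed rule.
For an index set $\Omega$, we write $A_\Omega$ for the column submatrix and $z_\Omega$ for the restriction of $z$, padded with zeros when needed.
The vector $\mathbf e_l$ is the $l$th coordinate vector, and $U=\operatorname{range}(A^\top)=(\ker A)^\perp$ is the row space of $A$.
We put $L=\log(en/m)$, with natural logarithms, and $p'=\infty$ when $p=1$.
The symbols $\xi$ and $g$ denote a standard normal variable and a standard normal vector in $\R^n$.
A \emph{Gaussian matrix} has independent $\mathcal N(0,1/m)$ entries.
Limits are taken as $n\to\infty$; $a\ll b$ means $a/b\to0$, and $a\sim b$ means $a/b\to1$.
An event holds \emph{with high probability} if its probability tends to one.

\section{Algorithms}\label{alg}

We describe two procedures.
The first recovers a signal from its measurements.
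The second takes an arbitrary matrix and builds a vector that is far from its row space.

\subsection{Compressed Newton thresholding}

Algorithm \ref{CN} is the method of \cite{MZ} with stepsize $\lambda=1$ and with their diagonal parameters chosen so that $\alpha\gamma=1$.

\begin{algorithm}[h]
\caption{CNHT and CNHTP \cite{MZ}}\label{CN}
\begin{enumerate}[Step 1.]
\item Input $A$, $y$, and integers $k$ and $q\in[k,2k]$. Set $x^{(0)}=0$.
\item Let $c=A^\top(y-Ax^{(j)})$, and let $\Omega$ index $q$ largest entries of $c$ in magnitude. Define $\mathbf d_{\rm CN}$ to be $(A_\Omega^\top A_\Omega)^{-1}c_\Omega$ on $\Omega$ and $c$ outside $\Omega$. Put $u=x^{(j)}+\mathbf d_{\rm CN}$.
\item For CNHT, set $x^{(j+1)}=\Hc_k(u)$. For CNHTP, let $x^{(j+1)}$ minimize $\|y-Az\|_2$ subject to $\supp(z)\subseteq\supp(\Hc_k(u))$. Return to Step 2.
\end{enumerate}
\end{algorithm}

\subsection{A Newton-direction-based construction of hard signals}\label{setup}

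By duality, a lower bound on $G_p$ amounts to finding a vector $v$ of given Euclidean norm such that every residual $r\in v+U$ is large in $\ell_{p'}$.
We build $v$ one entry at a time and measure progress with a convex potential.

Fix $1\le p<2$, numbers $\kappa>0$, $b\ge1$ and $0<\eta\le1/10$, and positive integers $J$ and $N$.
Put $a=\eta/b$ and $\sigma=\sqrt{1-8\eta}$.
Let $f\ge0$ be an even $C^2$ function on $\R$ such that
\begin{equation}\label{adm}
0<f''\le1,\qquad |\log f''(r)-\log f''(r')|\le b\,|r-r'|\quad\text{for all } r,r'\in\R .
\end{equation}
For $0\le t\le1$, define
\[
f_t(r)=\E f\big(r+\sigma\sqrt{1-t}\,\xi\big).
\]
Each $f_t$ is even, nonnegative and satisfies \eqref{adm}.
Moreover, $f_1=f$ and $\partial_tf_t=-\frac{\sigma^2}{2}f_t''$.

For $p>1$, let $\chi(r)=|r/\kappa|^{p'}$.
For $p=1$, let $\chi(r)=0$ if $|r|\le\kappa$, and $\chi(r)=+\infty$ otherwise.
In both cases, for all real $r,r',z$,
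\begin{equation}\label{chi}
\tfrac12\chi(r+r')+\tfrac12\chi(r-r')\ge\chi(r)+\chi(r'),
\qquad
\chi(r)\ge zr-|\kappa z|^p .
\end{equation}
For finite $p'\ge2$, these are Clarkson's and Young's inequalities, and for $p=1$ they are immediate.
For a vector $v$ with $\|v\|_2^2\le m$, the potential is
\[
V(v)=\inf_{r\in v+U}\ \sum_{i=1}^n\big[f_t(r_i)+\chi(r_i)\big],\qquad t=\|v\|_2^2/m .
\]
The infimum is attained whenever it is finite, because $\chi$ is coercive and lower semicontinuous.

Let $r$ be a minimizer, put $d_i=f_t''(r_i)$ and $W=\operatorname{diag}(d_1,\dots,d_n)$, and let $\Pi$ be the orthogonal projector onto $W^{1/2}U$.
Suppose that $v$ is changed by $\mathbf e_l$ and the residual is corrected by one Newton step for $\sum_if_t(r_i)$ within $U$.
To first order, the gradient then changes by
\begin{equation}\label{newton}
W^{1/2}(I-\Pi)W^{1/2}\mathbf e_l\in\ker A .
\end{equation}
We will use this null vector to certify that the potential grows.
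It works best when $\Pi_{ll}/d_l$ is small, which explains the choice of $l$ below.

\begin{algorithm}[h]
\caption{Construction of a hard signal}\label{hard}
\begin{enumerate}[Step 1.]
\item Input $A$ and the parameters above. Set $v=0$.
\item Stop if $V(v)=\infty$ or $\|v\|_2^2/m>1-4^J/N$. Otherwise compute $r$, $d$ and $\Pi$, and choose $l\notin\supp(v)$ with the smallest ratio $\Pi_{ll}/d_l$.
\item Among the vectors $v\pm\omega\mathbf e_l$ with $\omega\in\{2^j\sqrt{m/N}:1\le j\le J\}$, choose one that maximizes $V(v\pm\omega\mathbf e_l)+\omega^2/2$. Replace $v$ by it and return to Step 2.
\end{enumerate}
\end{algorithm}

\begin{remark}
Comparing a trace with a rank, as we do for $\Pi$, is the idea behind the bounds of Welch \cite{Welch} and Alon \cite{Alon}.
A single comparison of this kind controls a second moment.
Here it is repeated with weights that follow the current residual, and the repetition produces the Gaussian moment $\mu_p$.
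Choosing each step by averaging against a potential is familiar from balancing games \cite{Spencer} and spectral sparsification \cite{BSS}, and walks inside a subspace are used in discrepancy theory \cite{LM}.
The $J$ step lengths are needed to deal with matrices for which \eqref{newton} has a few large entries.
\end{remark}

\section{Theoretical analysis}\label{theo}

The restricted isometry constant is used only for the upper bounds.

\begin{definition}[\cite{CT}]
The constant $\delta_k$ of a matrix $A$ is the least $\delta\ge0$ for which $\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ whenever $\|z\|_0\le k$.
\end{definition}

We begin with known facts.

\begin{lemma}[\cite{FR}]\label{rip}
Let $z\in\R^n$, $\nu\in\R^m$, and let $T$ be an index set.
\begin{enumerate}[(i)]
\item If $|T\cup\supp(z)|\le k$, then $\|((A^\top A-I)z)_T\|_2\le\delta_k\|z\|_2$.
\item If $|T|\le k$, then $\|(A^\top\nu)_T\|_2\le\sqrt{1+\delta_k}\,\|\nu\|_2$.
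\item If $1\le p<2$ and $s\ge1$, then $\|z-\Hc_s(z)\|_2\le s^{1/2-1/p}\|z\|_p$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{FR,Gordon85,Gordon88}]\label{gauss}
Let $A$ be a Gaussian matrix.
\begin{enumerate}[(i)]
\item If $k\log(en/k)\ll m$, then $\delta_k\to0$ in probability.
\item Let $T$ be a closed subset of the unit sphere with $w:=\E\max_{h\in T}\langle g,h\rangle<\sqrt m-1$. Then $\ker A$ meets $T$ with probability at most $\exp(-(\sqrt m-1-w)^2/2)$.
\item Let $T\subseteq\rho B_2$ be compact and let $\phi:T\to\R$ be continuous. With probability at least $1-e^{-m/18}$,
\[
\max_{z\in T}\big(\|Az\|_2-\phi(z)\big)\le\frac{4\rho}{3}+\E\max_{z\in T}\Big(\frac{\langle g,z\rangle}{\sqrt m}-\phi(z)\Big).
\]
\end{enumerate}
\end{lemma}

Part (iii) is the Chevet--Gordon inequality with an offset, and its usual proof applies.
For unit vectors $u,u'$ and $z,z'\in T$, one has $\|uz^\top-u'z'^\top\|_F^2\le\rho^2\|u-u'\|_2^2+\|z-z'\|_2^2$.
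The Sudakov--Fernique inequality for processes with equal means \cite[Theorem 2.2.3]{AT} therefore bounds the expectation of the left side, with $\rho$ in place of $4\rho/3$.
Gaussian concentration accounts for the remaining $\rho/3$.

The next lemma shows that Algorithm \ref{CN} amplifies noise by a factor close to one, provided that $k$ is much larger than the true sparsity.
The benefit of overestimating the sparsity is known from \cite{JTK,SL}.

\begin{lemma}\label{decoder}
Let $y=Av+\nu$ with $\|v\|_0\le s\le k$, and assume that $\delta:=\delta_{4k}<1/15$.
Then the iterates of CNHT and of CNHTP satisfy
\[
\|x^{(j)}-v\|_2\le(15\delta)^j\|v\|_2+\frac{1+\sqrt{s/k}+15\delta}{1-15\delta}\,\|\nu\|_2 .
\]
\end{lemma}

\begin{proof}
Put $R=\|x^{(j)}-v\|_2+\|\nu\|_2$, and note that $c=A^\top A(v-x^{(j)})+A^\top\nu$.
By Lemma \ref{rip}, we have $\|c_\Omega\|_2\le(1+\delta)R$.
Hence $\|\mathbf d_{\rm CN}-c\|_2\le\frac{\delta}{1-\delta}\|c_\Omega\|_2\le2\delta R$.
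For every $T$ with $|T|\le2k$, the same lemma now gives
\begin{equation}\label{proxy}
\|(u-v-A^\top\nu)_T\|_2\le3\delta R,\qquad \|(u-v)_T\|_2\le\|\nu\|_2+4\delta R .
\end{equation}

Let $S=\supp(v)$, let $S'$ be the $k$ indices kept by $\Hc_k$, and put $\bar x=\Hc_k(u)$.
If $i=|S\setminus S'|$, then $i\le s$ and $|S'\setminus S|\ge k-s+i$.
The entries of $u$ on $S'$ dominate those outside $S'$, so
\[
\|u_{S\setminus S'}\|_2^2\le\tfrac sk\|u_{S'\setminus S}\|_2^2\le\tfrac sk\|(u-v)_{S\cup S'}\|_2^2 .
\]
Since $\bar x-v=(u-v)_{S\cup S'}-u_{S\setminus S'}$, we obtain
\begin{equation}\label{thr}
\|\bar x-v\|_2\le(1+\sqrt{s/k})\|\nu\|_2+8\delta R\le3R .
\end{equation}

For CNHTP, take $T=\supp(\bar x)$.
On $T$ we have $\bar x=u$, and thus
\[
(A^\top(y-A\bar x))_T=(v+A^\top\nu-u)_T+((A^\top A-I)(v-\bar x))_T .
\]
This vector has norm at most $6\delta R$ by \eqref{proxy} and \eqref{thr}.
The pursuit step therefore moves $\bar x$ by at most $6\delta R/(1-\delta)\le7\delta R$.
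For both algorithms, it follows that $\|x^{(j+1)}-v\|_2\le(1+\sqrt{s/k})\|\nu\|_2+15\delta R$.
Induction on $j$ finishes the proof.
\end{proof}

We turn to the lower bounds, using the notation of Section \ref{setup}.
The first step is a one-dimensional estimate that holds for displacements of any size.

\begin{lemma}\label{scalar}
Let $0\le t\le t+\tau\le1$ with $\tau\le\eta a^2$.
For $r,r'\in\R$, $|z|\le a$ and $d=f_t''(r)$,
\[
f_{t+\tau}(r')\ge f_t(r)+f_t'(r)(r'-r)+(1-2\eta)\,d\Big(z(r'-r)-\frac{z^2}{2}\Big)-\frac{(1-6\eta)\,\tau d}{2}.
\]
\end{lemma}

\begin{proof}
Write
\[
B=f_t(r')-f_t(r)-f_t'(r)(r'-r)=\int_I|r'-\rho|\,f_t''(\rho)\,d\rho ,
\]
where $I$ is the interval between $r$ and $r'$.
By \eqref{adm}, the function $f_t''$ changes by a factor at most $e^\eta$ over a distance $a$.
Keeping only the part of $I$ within distance $a$ of $r$, we get
\begin{equation}\label{huber}
B\ge e^{-\eta}d\,H(r'-r),\qquad H(\rho):=\max_{|z|\le a}\Big(z\rho-\frac{z^2}{2}\Big)\ge0 .
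\end{equation}
Here we used that $H(0)=H'(0)=0$ and that $H''$ is the indicator of $(-a,a)$.
If $|r'-r|\le a$, then $f_t''(r')\le e^\eta d$.
Otherwise, the part of $I$ within distance $a$ of $r'$ gives $B\ge e^{-\eta}f_t''(r')a^2/2$.
In either case,
\begin{equation}\label{curv}
f_t''(r')\le e^{\eta}\big(d+2B/a^2\big).
\end{equation}

For $t\le t'\le t+\tau$, condition \eqref{adm} and Jensen's inequality give
\[
f_t''(r')=\E f_{t'}''\big(r'+\sigma\sqrt{t'-t}\,\xi\big)\ge e^{-b\sqrt\tau}f_{t'}''(r')\ge e^{-\eta}f_{t'}''(r').
\]
We integrate the heat equation over $[t,t+\tau]$ and use \eqref{curv}.
Since $\sigma^2e^{2\eta}\le1-6\eta$, this yields
\[
f_t(r')-f_{t+\tau}(r')\le\frac{\sigma^2\tau e^\eta}{2}f_t''(r')\le\frac{(1-6\eta)\,\tau d}{2}+\eta B .
\]
The claim follows from \eqref{huber} and $(1-\eta)e^{-\eta}\ge1-2\eta$.
\end{proof}

The following lemma is the core of the paper.
It says that, for a suitable $v$, the entries of every residual are at least as spread out as standard normal variables, up to small errors.

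\begin{lemma}\label{key}
Let $A\in\R^{m\times n}$ be any matrix with $m\le n$.
Suppose that $f$ satisfies the assumptions of Section \ref{setup} and that
\begin{equation}\label{cond}
J\ge\frac{\kappa^pa^{p-2}}{\eta(1-2^{p-2})},\qquad
\frac{4^J}{N}\le\eta a^2,\qquad
N\le\eta m,\qquad
\kappa^p\Big(\frac nm\Big)^{p-1}\Big(\frac Nm\Big)^{1-p/2}\le\eta .
\end{equation}
Then Algorithm \ref{hard} returns a vector $v$ with $\|v\|_2^2\le m$ such that every $r\in v+U$ satisfies
\begin{equation}\label{keyineq}
\frac1n\sum_{i=1}^n\big[f(r_i)+\chi(r_i)\big]\ \ge\ \E f(\sigma\xi)-\frac{m}{2n}-\frac{4^J}{2N}.
\end{equation}
\end{lemma}

\begin{proof}
Each step uses a new coordinate and increases $\|v\|_2^2$ by an amount between $4m/N$ and $4^Jm/N$.
Hence $\|v\|_2^2\le m$ and $\|v\|_0\le N$ throughout, and the algorithm stops.
We claim that $V(v)+\|v\|_2^2/2$ never decreases.

Consider one execution of Steps 2 and 3, with $v,t,r,d,\Pi,l$ as defined there.
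Put
\[
D=\sum_{i=1}^nd_i,\qquad \Lambda=\frac{D-N}{m}-1\le\frac nm .
\]
It suffices to find an allowed step length $\omega$ with
\begin{equation}\label{step}
\tfrac12V(v+\omega\mathbf e_l)+\tfrac12V(v-\omega\mathbf e_l)\ge V(v)-\frac{\omega^2}{2}.
\end{equation}

Fix an allowed $\omega$ for the moment.
If one of the two values on the left is infinite, \eqref{step} holds.
Otherwise let $r^\pm\in v\pm\omega\mathbf e_l+U$ be the minimizers, and put
\[
\bar r=\tfrac12(r^++r^-)\in v+U,\qquad \tilde r=\tfrac12(r^+-r^-)\in\omega\mathbf e_l+U .
\]
The first-order optimality condition for $r$ gives
\begin{equation}\label{opt}
\sum_if_t'(r_i)(\bar r_i-r_i)+\sum_i\chi(\bar r_i)\ge\sum_i\chi(r_i).
\end{equation}
Let $z\in[-a,a]^n$ be arbitrary.
Apply Lemma \ref{scalar} with $\tau=\omega^2/m\le\eta a^2$ to the triples $(r_i,r_i^+,z_i)$ and $(r_i,r_i^-,-z_i)$, and average the two inequalities.
Adding the first inequality in \eqref{chi}, summing over $i$ and using \eqref{opt}, we find
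\begin{equation}\label{avg}
\tfrac12V(v+\omega\mathbf e_l)+\tfrac12V(v-\omega\mathbf e_l)\ge V(v)+\Gamma-(1-6\eta)\frac{\omega^2}{2}\Big(\Lambda+1+\frac Nm\Big),
\end{equation}
where
\[
\Gamma=\sum_i\Big[(1-2\eta)\,d_i\Big(z_i\tilde r_i-\frac{z_i^2}{2}\Big)+\chi(\tilde r_i)\Big].
\]
Note that $(1-6\eta)(1+N/m)\le1$.
So \eqref{step} follows once we choose $\omega$ and $z$ such that $\Gamma\ge(1-6\eta)\Lambda\omega^2/2$.

\emph{Case 1:} $\Lambda\le0$.
Take any allowed $\omega$ and $z=0$.
Then $\Gamma\ge0$, which is enough.

\emph{Case 2:} $\Lambda>0$.
The diagonal entries of $\Pi$ are nonnegative and sum to at most $m$.
The numbers $d_i\le1$ with $i\notin\supp(v)$ sum to at least $D-N=m(\Lambda+1)$.
By the choice of $l$,
\[
\Pi_{ll}\le\frac{d_l}{\Lambda+1}\le\frac1{\Lambda+1}<1 .
\]
Let $w\in\ker A$ be the vector \eqref{newton}, scaled so that $w_l=1$.
The vector $(I-\Pi)\mathbf e_l$ has $l$th entry $1-\Pi_{ll}$, and its squared norm is also $1-\Pi_{ll}$.
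Therefore
\[
\sum_{i\ne l}\frac{w_i^2}{d_i}=\frac{\Pi_{ll}}{d_l(1-\Pi_{ll})}\le\frac1\Lambda .
\]
For $i\ne l$, define $\zeta_i=\Lambda w_i/d_i$.
Since $w\perp U$, we have $\langle w,\tilde r\rangle=\omega$.
Thus
\begin{equation}\label{cert}
\sum_{i\ne l}d_i\zeta_i^2\le\Lambda,\qquad
\Lambda\omega\,\tilde r_l+\sum_{i\ne l}d_i\,\omega\zeta_i\,\tilde r_i=\Lambda\omega^2 .
\end{equation}

We would like to take $z_i=\omega\zeta_i$, but this is allowed only when $\omega|\zeta_i|\le a$.
We choose $\omega$ so that the other indices contribute little.
Define
\[
\mathcal E(\omega)=\kappa^p\sum_{i\ne l:\ \omega|\zeta_i|>a}d_i\,|\omega\zeta_i|^p .
\]
The $J$ allowed step lengths form a geometric progression with ratio $2$, and $p<2$.
Summing over them gives
\[
\sum_\omega\frac{\mathcal E(\omega)}{\omega^2}
=\kappa^p\sum_{i\ne l}d_i\zeta_i^2\sum_{\omega:\ \omega|\zeta_i|>a}|\omega\zeta_i|^{p-2}
\le\frac{\kappa^pa^{p-2}}{1-2^{p-2}}\,\Lambda\le\eta J\Lambda .
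\]
Hence some allowed $\omega$ satisfies $\mathcal E(\omega)\le\eta\Lambda\omega^2$.
We fix this $\omega$; it does not depend on $r^\pm$.
The last condition in \eqref{cond}, with $\Lambda\le n/m$ and $\omega^2\ge m/N$, also gives $(\kappa\Lambda\omega)^p\le\eta\Lambda\omega^2$.

Set $z_i=\omega\zeta_i$ if $i\ne l$ and $\omega|\zeta_i|\le a$, and set $z_i=0$ otherwise.
For the indices $i\ne l$ with $\omega|\zeta_i|>a$, and for $l$ itself, the second inequality in \eqref{chi} and $d_i\le1$ give
\[
\chi(\tilde r_i)\ge d_i\,\omega\zeta_i\,\tilde r_i-\kappa^pd_i|\omega\zeta_i|^p,
\qquad
\chi(\tilde r_l)\ge\Lambda\omega\,\tilde r_l-(\kappa\Lambda\omega)^p .
\]
We insert these bounds into $\Gamma$, using $\chi\ge(1-2\eta)\chi\ge0$.
By \eqref{cert},
\[
\Gamma\ge(1-2\eta)\Big(\Lambda\omega^2-\frac{\Lambda\omega^2}{2}-\mathcal E(\omega)-(\kappa\Lambda\omega)^p\Big)
\ge(1-2\eta)(1-4\eta)\frac{\Lambda\omega^2}{2}
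\ge(1-6\eta)\frac{\Lambda\omega^2}{2}.
\]
This proves \eqref{step} and the claim.

Since $f_0$ is even and convex, $V(0)=nf_0(0)=n\,\E f(\sigma\xi)$.
The final vector therefore satisfies $V(v)\ge n\,\E f(\sigma\xi)-m/2$.
If $V(v)=\infty$, then $\sum_i\chi(r_i)=\infty$ for every $r\in v+U$, and \eqref{keyineq} holds.
Otherwise $1-t<4^J/N$, and $f''\le1$ gives $f_t\le f+4^J/(2N)$.
This again yields \eqref{keyineq}.
\end{proof}

We will combine Lemma \ref{key} with the following form of the separation theorem.
For a compact convex set $K\subset\R^n$,
\begin{equation}\label{sep}
\langle v,h\rangle\le\max_{r\in K}\langle r,h\rangle\ \text{ for all } h\in\ker A
\quad\Longrightarrow\quad K\cap(v+U)\ne\emptyset .
\end{equation}

\subsection{Theoretical results for $1<p<2$}

\begin{theorem}\label{thm-p}
Fix $1<p<2$, and suppose that $m/n\to0$ and $\varepsilon_n:=n^{1/p'}/\sqrt m\to0$.
Then
\[
G_p(m,n)\sim E_p(m,n)\sim\mu_p\,\varepsilon_n .
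\]
More precisely, the following statements hold.
\begin{enumerate}[(i)]
\item Every $A\in\R^{m\times n}$ has a null vector $h\in B_p$ with $\|h\|_2\ge(\mu_p-o(1))\varepsilon_n$, where $o(1)$ does not depend on $A$.
\item Let $A$ be a Gaussian matrix, $k=\lfloor m/L^2\rfloor$ and $j=\lceil\log m\rceil$. With high probability, CNHT and CNHTP applied to $y=Ax$ satisfy
\[
\sup_{x\in B_p}\|x-x^{(j)}\|_2\le(\mu_p+o(1))\,\varepsilon_n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $G_p\le E_p$, it is enough to prove (i) and (ii).

We start with (i).
Take any sequence of matrices, and define $\theta$ by
\[
\max\{\|h\|_2:h\in B_p\cap\ker A\}=\theta\varepsilon_n .
\]
Suppose that $\theta$ tends to a finite limit $\theta_*$ along a subsequence.
We must show that $\theta_*\ge\mu_p$.
If $\|v\|_2^2\le m$, then $\langle v,h\rangle\le\theta n^{1/p'}\|h\|_p$ for all $h\in\ker A$.
By \eqref{sep}, some $r\in v+U$ satisfies
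\begin{equation}\label{resid}
\frac1n\sum_i|r_i|^{p'}\le\theta^{p'},\qquad\text{and hence}\qquad\frac1n\sum_ir_i^2\le\theta^2 .
\end{equation}

For $M>1$, define $F_M$ by $F_M(0)=F_M'(0)=0$ and
\[
F_M''(r)=\min\Big\{M,\ \max\big\{M^{-1},\ p'(p'-1)|r|^{p'-2}\big\}\Big\}.
\]
Then $F_M(r)\le|r|^{p'}+r^2/(2M)$, and $F_M(r)\to|r|^{p'}$ as $M\to\infty$.
The function $f=F_M/M$ satisfies \eqref{adm} with some $b\ge1$ depending on $M$ and $p$.
Choose $\kappa$ so that $\chi(r)=|r|^{p'}/M^2$.

Fix $\eta$, then fix $J$ and $N$ satisfying the first two conditions in \eqref{cond}.
The third holds for large $n$ because $m\to\infty$.
The left side of the fourth equals $\kappa^pN^{1-p/2}\varepsilon_n^p$, which tends to zero.
So Lemma \ref{key} applies for large $n$.
Multiplying \eqref{keyineq} by $M$ and using \eqref{resid}, we get
\[
\Big(1+\frac1M\Big)\theta^{p'}+\frac{\theta^2}{2M}\ge\E F_M(\sigma\xi)-\frac{Mm}{2n}-\frac{M4^J}{2N}.
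\]
Now let $n\to\infty$ along the subsequence, then $N\to\infty$, then $\eta\to0$, and finally $M\to\infty$.
Fatou's lemma gives $\theta_*^{p'}\ge\E|\xi|^{p'}$, as required.

We now prove (ii).
Put $s=\lfloor m/L^3\rfloor$ and $\rho=s^{1/2-1/p}$.
Since $m\ge n^{2/p'}$ for large $n$, we have $s\to\infty$ and $s/k\to0$.
Also,
\[
\rho=O(L^{3/2})\,(m/n)^{1/p'}\varepsilon_n=o(\varepsilon_n).
\]
We have $k\log(en/k)=O(m/L)$.
By Lemma \ref{gauss}(i), $\delta_{4k}=o(1)$ with high probability.
Apply Lemma \ref{gauss}(iii) with $T=B_p\cap\rho B_2$ and $\phi=0$.
Since $\E\|g\|_{p'}\le\mu_pn^{1/p'}$, with high probability
\[
\max_{z\in T}\|Az\|_2\le\frac{4\rho}{3}+\mu_p\varepsilon_n .
\]
For $x\in B_p$, put $v=\Hc_s(x)$.
Then $x-v\in T$ by Lemma \ref{rip}(iii), and $\|v\|_2\le1$.
Lemma \ref{decoder} with $\nu=A(x-v)$ gives
\[
\|x-x^{(j)}\|_2\le\rho+(15\delta_{4k})^j+(1+o(1))\Big(\frac{4\rho}{3}+\mu_p\varepsilon_n\Big).
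\]
For large $n$, the second term is at most $1/m=o(\varepsilon_n)$.
The bound is uniform in $x$, which proves (ii).
\end{proof}

\subsection{Theoretical results for $p=1$}

For $p=1$, guarantees for thresholding and pursuit methods are usually written in the form
\begin{equation}\label{guar}
\|x-\Delta(Ax)\|_2\le C\,\|x-\Hc_s(x)\|_2+\varepsilon\,\|x-\Hc_s(x)\|_1\qquad\text{for all } x\in\R^n;
\end{equation}
see \cite{BD,NT}.
The next theorem determines both the width $G_1$ and the smallest possible $\varepsilon$.

\begin{theorem}\label{thm-1}
Suppose that $n/m\to\infty$ and $L=\log(en/m)=o(\log m)$.
\begin{enumerate}[(i)]
\item $G_1(m,n)\sim\sqrt{2L/m}$. A Gaussian matrix attains this value asymptotically, with high probability.
\item Fix $C\ge0$, and let $s\gg mL/(\log m)^2$. Every matrix $A\in\R^{m\times n}$ and decoder $\Delta$ satisfying \eqref{guar} have $\varepsilon\ge(1-o(1))\sqrt{2L/m}$.
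\item Let $1\le s\ll m/L$, and let $A$ be a Gaussian matrix. Let $\Delta(y)$ be any limit point of the iterates of CNHT or CNHTP with $k=\lceil\sqrt{sm/L}\,\rceil$. With high probability, \eqref{guar} holds with $C=4$ and $\varepsilon=(1+o(1))\sqrt{2L/m}$.
\end{enumerate}
The ranges in (ii) and (iii) overlap; both contain $s=\lfloor m/\log m\rfloor$.
\end{theorem}

\begin{proof}
We first prove (ii) and the lower bound in (i).
Taking $x=0$ in \eqref{guar} gives $\Delta(0)=0$.
Hence
\begin{equation}\label{null}
\|h\|_2\le C\|h-\Hc_s(h)\|_2+\varepsilon\|h\|_1\qquad\text{for all } h\in\ker A .
\end{equation}
For the lower bound in (i), we have \eqref{null} with $C=0$, $s=m$ and $\varepsilon=\max\{\|h\|_2:h\in B_1\cap\ker A\}$.
So in both cases it is enough to deduce from \eqref{null} that $\theta:=\varepsilon\sqrt m\ge(1-o(1))\sqrt{2L}$.
We may assume that $\theta\le\sqrt{2L}$.

Let $K_0=B_2\cap s^{-1/2}B_\infty$.
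By duality and Lemma \ref{rip}(iii),
\[
\max_{r\in K_0}\langle r,h\rangle=\min_{h=h'+h''}\big(\|h'\|_2+s^{-1/2}\|h''\|_1\big)\ge\|h-\Hc_s(h)\|_2 .
\]
Apply \eqref{sep} with $K=\theta B_\infty+C\sqrt m\,K_0$.
By \eqref{null}, every $v$ with $\|v\|_2^2\le m$ has a residual $r=r'+r''\in v+U$ such that
\begin{equation}\label{split}
\|r'\|_\infty\le\theta,\qquad\|r''\|_2\le C\sqrt m,\qquad\|r\|_\infty\le\kappa:=\sqrt{2L}+C\sqrt{m/s}.
\end{equation}

Fix $0<\eta\le1/10$, and put $b=\sqrt L/\eta$ and $\theta'=\theta+\eta\sqrt L$.
Define $f$ by $f(0)=f'(0)=0$ and
\[
f''(\rho)=\min\big\{1,\ e^{b(|\rho|-\theta')}\big\}.
\]
This function satisfies \eqref{adm}.
Since $b(\theta'-\theta)=L$ and $b\ge1$, both $f$ and $|f'|$ are at most $e^{-L}$ on $[-\theta,\theta]$.
By Taylor's formula, $f(r_i)\le2e^{-L}+(r_i'')^2$.
As $ne^{-L}=m/e$, the residual in \eqref{split} satisfies
\begin{equation}\label{small}
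\sum_i\big[f(r_i)+\chi(r_i)\big]\le(1+C^2)\,m .
\end{equation}

Here $a=\eta^2/\sqrt L$.
Take $J=\lceil2\kappa\sqrt L/\eta^3\rceil$ and $N=\lfloor\sqrt m\rfloor$.
Our assumptions give
\[
\kappa\sqrt L=\sqrt2\,L+C\sqrt{mL/s}=o(\log m).
\]
Thus $4^J$, $n/m$, $\kappa$ and $1/a$ are all $m^{o(1)}$.
It follows that \eqref{cond} holds with $p=1$ for large $n$, and that $4^J/N\le m/n$.
Lemma \ref{key} and \eqref{small} then give $\E f(\sigma\xi)\le(2+C^2)\,m/n$.
Since $f(\rho)\ge1/2$ for $|\rho|\ge\theta'+1$, we conclude that
\[
\mathbb P\big(\sigma|\xi|\ge\theta'+1\big)\le(4+2C^2)\,\frac mn .
\]
The normal tail satisfies $\log\mathbb P(|\xi|\ge\rho)\sim-\rho^2/2$ as $\rho\to\infty$, and $L\to\infty$.
Hence $\theta'+1\ge(\sigma-o(1))\sqrt{2L}$, and so
\[
\theta\ge\big(\sqrt{1-8\eta}-\eta-o(1)\big)\sqrt{2L}.
\]
Letting $\eta\to0$ proves the two lower bounds.

For the upper bounds, note that for every $\theta\ge0$,
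\[
\E(|\xi|-\theta)_+^2=\sqrt{\frac2\pi}\int_0^\infty\rho^2e^{-(\theta+\rho)^2/2}\,d\rho\le e^{-\theta^2/2}.
\]
Splitting each entry of $g$ at the level $\theta$, we obtain
\begin{equation}\label{soft}
\E\max_{\|z\|_2\le1}\big(\langle g,z\rangle-\theta\|z\|_1\big)\le\sqrt n\,e^{-\theta^2/4}.
\end{equation}

To finish (i), we use Gordon's argument \cite{Gordon88}.
Take $\theta=\sqrt{2L+4\log L}$, and let $T$ be the set of unit vectors with $\|h\|_1\le(1-2/L)\sqrt m/\theta$.
By \eqref{soft}, we have $\E\max_{h\in T}\langle g,h\rangle\le(1-1/L)\sqrt m$.
Since $\sqrt m/L\to\infty$, Lemma \ref{gauss}(ii) shows that $\ker A$ misses $T$ with high probability.
In that event, $\|h\|_2\le(1+o(1))\sqrt{2L/m}\,\|h\|_1$ for all $h\in\ker A$.

For (iii), apply Lemma \ref{gauss}(iii) with $T=B_2$ and $\phi(z)=\sqrt{2L/m}\,\|z\|_1$.
We use \eqref{soft} with $\theta=\sqrt{2L}$ and the inequality $4/3+e^{-1/2}<2$.
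By homogeneity, with high probability,
\[
\|Az\|_2\le2\|z\|_2+\sqrt{2L/m}\,\|z\|_1\qquad\text{for all } z\in\R^n .
\]
Also $s\ll k\ll m/L$, so $\delta_{4k}=o(1)$ with high probability.
Given $x$, put $z=x-\Hc_s(x)$ and apply Lemma \ref{decoder} with $v=\Hc_s(x)$ and $\nu=Az$.
The iterates are bounded, and each limit point satisfies
\[
\|x-\Delta(Ax)\|_2\le\|z\|_2+(1+o(1))\|Az\|_2\le(3+o(1))\|z\|_2+(1+o(1))\sqrt{2L/m}\,\|z\|_1 .
\]
This proves (iii).
\end{proof}

\begin{remark}
The lower bounds also hold for deterministic schemes that choose each linear measurement after seeing the earlier ones.
Indeed, let $A$ consist of the measurements that the scheme takes when $x=0$.
Then the scheme takes the same measurements, and returns the same output, for every $x\in\ker A$.
\end{remark}

\subsection{Computational complexity}

One iteration of Algorithm \ref{CN} costs $O(mn+mq^2)$ operations, including the formation of the compressed Hessian.
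The optimal error in Theorem \ref{thm-p} is therefore reached in $O((mn+m^3/L^4)\log m)$ operations.
Thus, for $1<p<2$ and in the range of that theorem, unlimited computation does not improve the leading constant.
Algorithm \ref{hard} serves only as a proof device.
Table \ref{tab} collects the optimal values.

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Quantity & Range & Asymptotic value & Attained by\\ \hline
$G_p$, $E_p$ for $1<p<2$ & $n^{2/p'}\ll m\ll n$ & $\mu_pn^{1/p'}/\sqrt m$ & Gaussian, CNHT(P)\\ \hline
$G_1$ & $m\ll n\le m^{1+o(1)}$ & $\sqrt{2L/m}$ & Gaussian\\ \hline
Least $\varepsilon$ in \eqref{guar}, fixed $C\ge4$ & as for $G_1$, $\frac{mL}{(\log m)^2}\ll s\ll\frac mL$ & $\sqrt{2L/m}$ & Gaussian, CNHT(P)\\ \hline
\end{tabular}
\caption{Optimal values over all real $m\times n$ matrices and, where relevant, all decoders.}\label{tab}
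\end{table}

\begin{remark}
The proof of Lemma \ref{decoder} uses the Newton direction only through the bound $\|\mathbf d_{\rm CN}-c\|_2\le2\delta R$.
The upper bounds therefore hold equally for iterative hard thresholding \cite{BD} and hard thresholding pursuit \cite{Foucart} with unit stepsize.
Our results show that compressed Newton thresholding is optimal in the stated ranges, but they do not separate it from these methods.
\end{remark}

\section{Summary}\label{summary}

We have found the leading constant in the Gelfand widths of $\ell_p$ balls in the Euclidean norm, for fixed $1<p<2$ when $n^{2/p'}\ll m\ll n$, and for $p=1$ when $m\ll n\le m^{1+o(1)}$.
In these ranges no matrix has a smaller constant than a Gaussian one.
For $1<p<2$ the same constant is the minimax recovery error, and compressed Newton thresholding attains it.

Three questions remain open here.
First, we do not know whether \eqref{main-1} holds when $\log(n/m)$ is not $o(\log m)$.
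Our proof needs a number of step lengths of order at least $\log(n/m)$, while only $O(\log m)$ are available.
Second, for $p=1$ we determine $G_1$ and the coefficient in \eqref{guar}, but for $E_1$ we have only the bounds $G_1\le E_1\le2G_1$.
Third, we do not determine the constants when $m$ is a fixed fraction of $n$.

\end{document}
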